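# Upper and Conditional Lower Bounds on the Bit Complexity of #SAT with Parameter Incidence Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a nice tree-decomposition of the incidence graph of a CNF formula, with width $k$ and $N$ nodes, one can count the models with about $2^kN$ arithmetic operations. The operands, however, may have about $N$ bits. We ask how much of the cost of this long arithmetic can be avoided. Up to lower-order factors, $\min(2^kN^2,\,2^{\omega k}N)$ bit operations suffice, where $\omega$ is the exponent of matrix multiplication. Our main result is a lower bound, under the hypothesis that the inputs accepted by a branching program cannot be counted exponentially faster than by exhaustive search. Under this hypothesis, $2^kN^2$ is essentially optimal for $N\le 2^k$, and no algorithm runs in time $(4-\varepsilon)^kN^{1+o(1)}$. This holds even for counting independent sets along a path-decomposition.

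## 1 Introduction

The problem #SAT asks for the number of models of a propositional formula in conjunctive normal form (CNF). It is #P-complete, but it becomes tractable when a graph associated with the formula has small treewidth. The usual choices are the *primal*, the *dual*, and the *incidence graph*, and the last of these gives the most general parameter.

Consider a nice tree-decomposition of the incidence graph with width $k$ and $N$ nodes. Samer and Szeider [18] count the models in time $\mathcal O(4^k\,k\,l\,N)$, where $l$ bounds the clause size, and Slivovsky and Szeider [20] lowered the base from 4 to 2. The dependence on $N$ is linear only if an arithmetic operation counts as one step, an assumption that is made explicitly in [18]. Since table entries can have $\Theta(N)$ bits, the faster algorithm actually performs about $2^kN^2$ bit operations. Later analyses of such algorithms record the extra factor as the cost of a multiplication [10, 19]. It appears not to have been asked whether this factor belongs to the algorithms or to the problem.

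In this paper we show that, under a hypothesis on exhaustive search, it belongs to the problem. The hypothesis says that the inputs accepted by a branching program with $n$ variables and $m$ nodes cannot be counted in time $2^{(1-\varepsilon)n}(nm)^{\mathcal O(1)}$. The table below summarizes our bounds. Here $N$ and $p$ are fixed powers of $2^k$, and factors $2^{\varepsilon k}$ with arbitrarily small $\varepsilon>0$ are ignored.

| Task | Range | Upper bound | Conditional lower bound |
|---|---|---|---|
| lowest $p$ bits of the count | $p\le\min(N,2^k)$ | $2^kNp$ | $2^kNp$ |
| exact count | $N\le 2^k$ | $2^kN^2$ | $2^kN^2$ |
| exact count | $N\ge 2^k$ | $\min(2^kN^2,\,2^{\omega k}N)$ | $4^kN$ |

Thus the number of rows of a table, the number of tables, and the length of an entry must be paid for as a product. For instance, at width $\log_2N$ satisfiability can be decided in randomized time $N^{2+o(1)}$, whereas under the hypothesis the optimal exponent for counting is exactly 3. The lower bounds hold for 3CNF formulas whose primal, dual, and incidence graphs all have small pathwidth. They also hold for monotone 2CNF formulas of small primal pathwidth, that is, for counting independent sets.

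In particular, under the hypothesis the base 4 of [18] cannot be improved by any algorithm whose bit complexity is almost linear in $N$. The best base for such algorithms then lies between $4$ and $2^\omega$. We have $2^\omega<5.18$ by [3], and $2^\omega<4.76$ by the recently announced bound $\omega\le 9/4$ [17]. The last row of the table is tight if $\omega=2$; otherwise a gap remains.

We do not assume the Exponential Time Hypothesis or its strong form. Both are contradicted by the subexponential algorithm for formulas of bounded clause size that was announced in October 2026 (see [12, 16]). Our hypothesis is a counting version of the much weaker assumption on branching programs studied by Abboud et al. [2], and we know of no algorithm that contradicts it (see Section 2.3). Our reduction itself is unconditional.

Earlier lower bounds for treewidth algorithms, such as those of Lokshtanov, Marx, and Saurabh [15] and of Lampis [13], determine the base when an arbitrary polynomial factor is allowed. They do not exclude time $2^kN$ for #SAT. On the algorithmic side, a decomposition of logarithmic depth and width $3k+2$ [7] gives about $8^kN$ bit operations, and Fürer [11] used balanced evaluation to compute counting polynomials at bounded treewidth. Our bound $2^{\omega k}N$ combines standard techniques of this kind. The main contribution is the lower bound.

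Our reduction uses the digits of the model count to close a path-decomposition into a cycle. Lincoln, Vassilevska Williams, and Williams [14] showed that a cyclic arrangement accommodates $r/(r-1)$ times as many variables as its width when constraints have arity $r$. We need the factor 2 for arbitrary branching programs. We obtain it from a convexity argument that goes back to Behrend [5]; related arguments appear in the Subset Sum lower bound of Abboud et al. [1] and in the tensor degenerations of Vrana and Christandl [21], which suggested our construction. The idea of computing in an occupied register and restoring it afterwards comes from catalytic computation [8].

## 2 Preliminaries

### 2.1 Tree-Decompositions

A *tree-decomposition* of a graph $G$ consists of a tree $T$ and a *bag* $\chi(t)\subseteq V(G)$ for each node $t$. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one. If $T$ is a path, we speak of a *path-decomposition*.

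A rooted tree-decomposition is *nice* if each inner node is of one of three kinds. A *join node* has two children, both with the same bag as itself. An *introduce node* has one child and adds one vertex to the child's bag. A *forget node* has one child and removes one vertex from it. A path-decomposition of a graph with $s$ vertices can be made nice, with the same width and at most $2s+1$ nodes.

For a node $t$, we write $N_t$ for the number of nodes of the subtree rooted at $t$, and $V_t$ for the union of their bags.

### 2.2 Formulas and Their Graphs

A *clause* is a nonempty set of literals without a complementary pair, and a *CNF formula* $F$ is a set of clauses. We write $var(F)$ for the set of its variables and $\#(F)$ for the number of its models over $var(F)$. In a *3CNF* or *2CNF* formula, clauses have at most three or two literals, respectively. A formula is *monotone* if it has no negative literal.

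The *primal graph* of $F$ joins two variables if they share a clause. The *dual graph* joins two clauses if they share a variable. The *incidence graph* $G^*(F)$ joins each clause to its variables. A path-decomposition of the primal graph of width $k$ yields one of $G^*(F)$ of width at most $k+1$: for each clause, duplicate a bag that contains its variables and add the clause to the duplicate.

A *$(k,N)$-instance* is a formula $F$ together with a nice tree-decomposition of $G^*(F)$ of width at most $k$ with at most $N$ nodes.

### 2.3 Machine Model and Hypothesis

Time is measured in bit operations on a random access machine, and logarithms are binary. The notation $\tilde{\mathcal O}$ hides factors polynomial in $k$ and $\log N$. Allowing unit-cost operations on words of $\mathcal O(k+\log N)$ bits would change none of our statements.

Let $\omega$ be the exponent of matrix multiplication, which is the same over all fields of characteristic zero [9]. For every $\varepsilon>0$, two integer matrices of dimensions at most $2^{k+1}$ with $s$-bit entries can be multiplied in time $2^{(\omega+\varepsilon)k}\,s\,(k+\log s)^{\mathcal O(1)}$. To see this, clear the denominators of a fixed rational bilinear algorithm and apply it recursively; the numbers grow by only $\mathcal O(k)$ bits beyond the length of a product.

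A *branching program* $P$ on $n$ Boolean variables is a directed acyclic graph with a start node, an accepting sink, and a rejecting sink. Each non-sink node is labeled with a variable and has one successor for each truth value. Variables may be read repeatedly. We write $\#(P)$ for the number of assignments that lead from the start node to the accepting sink.

**Hypothesis 1** *There is no $\varepsilon>0$ such that $\#(P)$ can be computed in time $2^{(1-\varepsilon)n}(nm)^{\mathcal O(1)}$ for all branching programs $P$ with $n$ variables and $m$ nodes.*

Williams [22] showed that a circuit of bounded fan-in and size $s$ can be evaluated in space $\sqrt s\,(\log s)^{\mathcal O(1)}$. The clocked configuration graph of this evaluation is a branching program. Hence, if Hypothesis 1 fails, the satisfying assignments of *arbitrary* such circuits with $n$ inputs and $n^{1.99}$ gates can be counted in time $\mathcal O(2^{(1-\varepsilon)n})$ for some $\varepsilon>0$.

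Our reductions are deterministic. They therefore also exclude randomized algorithms if Hypothesis 1 is assumed for randomized algorithms.

## 3 The Upper Bounds

Fix a $(k,N)$-instance with formula $F$. We add at most $k+1$ forget nodes on top so that the root $r$ has an empty bag; the increase of $N$ is absorbed by $\tilde{\mathcal O}$. We use inclusion-exclusion over the clauses, which also underlies [20] and the algorithm for dual treewidth in [19].

Consider a labeling $\sigma$ of the vertices of $G^*(F)$ by 0 and 1. A clause $C$ with $\sigma(C)=1$ has *weight* $-1$, and every other vertex has weight 1. An edge $xC$ has weight 0 if $\sigma(C)=1$ and the value $\sigma(x)$ makes a literal of $C$ true. Every other edge has weight 1.

For a node $t$ and a labeling $\sigma$ of $\chi(t)$, consider the product of the weights of all vertices in $V_t\setminus\chi(t)$ and of all edges incident with them. These edges lie within $V_t$. Let $M_t(\sigma)$ be the sum of this product over all extensions of $\sigma$ to $V_t$.

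**Lemma 1** *The single entry of $M_r$ is $\#(F)$, and $|M_t(\sigma)|\le 2^{N_t}$ for all $t$ and $\sigma$. Moreover:*

(a) *If $t$ is a leaf, then $M_t(\sigma)=1$.*

(b) *If $t$ is an introduce node with child $t'$, then $M_t(\sigma)=M_{t'}(\sigma|_{\chi(t')})$.*

(c) *If $t$ is a join node with children $t_1,t_2$, then $M_t(\sigma)=M_{t_1}(\sigma)\,M_{t_2}(\sigma)$.*

(d) *If $t$ forgets the vertex $v$ and has child $t'$, then $M_t(\sigma)=f_0M_{t'}(\sigma_0)+f_1M_{t'}(\sigma_1)$. Here $\sigma_i$ extends $\sigma$ by $v\mapsto i$, and $f_i\in\{-1,0,1\}$ is the product, under $\sigma_i$, of the weights of $v$ and of the edges between $v$ and $\chi(t)$.*

*Proof.* Fix the labels of the variables. For a clause $C$, sum the product of the weights of $C$ and its edges over the two labels of $C$. The result is 1 if $C$ is satisfied and $1-1=0$ otherwise. This proves the claim about $M_r$. Each vertex of $V_t\setminus\chi(t)$ is forgotten at its own node in the subtree of $t$, so $M_t(\sigma)$ is a sum of at most $2^{N_t}$ terms from $\{-1,0,1\}$.

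In (a) the set $V_t\setminus\chi(t)$ is empty, and in (b) it is the same as for the child. In (c) it is the disjoint union of the corresponding sets of the children, and no edge joins these two sets. In (d) it gains the vertex $v$. All neighbors of $v$ lie in $V_{t'}$, so the new edges in the product are exactly those between $v$ and $\chi(t)$. □

**Lemma 2** *Let $t_0,\dots,t_s$ be a downward path that ends in a leaf, and suppose that the tables of all children of these nodes outside the path are known. Then $M_{t_0}$ can be computed in time $\tilde{\mathcal O}(2^{(\omega+\varepsilon)k}N_{t_0})$, for every fixed $\varepsilon>0$.*

*Proof.* By Lemma 1 we have $M_{t_i}=A_iM_{t_{i+1}}$ for a known integer matrix $A_i$ of dimensions at most $2^{k+1}$. At a join node, $A_i$ is diagonal and holds the table of the other child. Put $c_i=N_{t_i}-N_{t_{i+1}}\ge1$. The absolute values in each row of $A_i$ sum to at most $2^{c_i}$. The maximum absolute row sum is submultiplicative, so the product of the matrices in an interval $I$ has entries of $\mathcal O(\sum_{i\in I}c_i)$ bits.

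We compute $A_0\cdots A_{s-1}$ along a balanced binary tree. The intervals on one level are disjoint, and $\sum_ic_i\le N_{t_0}$. Hence each of the $\mathcal O(\log N)$ levels takes time $\tilde{\mathcal O}(2^{(\omega+\varepsilon)k}N_{t_0})$. Finally we apply the product to the all-ones vector $M_{t_s}$. □

**Theorem 1** *Let $\varepsilon>0$. Given a $(k,N)$-instance, we can compute*

(a) *$\#(F)$ modulo a given $p$-bit number, for $p=\mathcal O(N+k)$, in time $\tilde{\mathcal O}(2^kNp)$;*

(b) *$\#(F)$ in time $\tilde{\mathcal O}(\min(2^kN^2,\,2^{(\omega+\varepsilon)k}N))$.*

*Proof.* For (a), evaluate the recurrences of Lemma 1 with fast modular arithmetic. The modulus $2^{N_r+1}$ gives the first bound in (b).

For the second bound, connect each inner node to a child with a largest subtree. This partitions the tree into downward paths ending in leaves, which we process bottom-up by Lemma 2. Passing from the top node of a path to its parent at least doubles the subtree size. So each node lies in the subtrees of at most $1+\log N_r$ top nodes, and the numbers $N_{t_0}$ sum to $\tilde{\mathcal O}(N)$. □

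A nonzero count has at most $N_r$ prime divisors. Hence part (a), with a random prime among the first $3N_r$ primes, decides satisfiability in randomized time $\tilde{\mathcal O}(2^kN)$.

## 4 The Lower Bound

We distribute the variables of a branching program over three resources: the contents of a bag, the position along the decomposition, and the position of a digit in the model count. The difficulty is that a formula cannot read the third resource. We use it only once, to test whether certain registers end with their initial contents. This one test allows a register to represent two numbers $u$ and $v$ by running through the progression $u,\,u+v,\,u+2v,\dots$

We describe the construction in terms of *register programs*. A register program has $q$ *data registers* $a_1,\dots,a_q$ of $B\ge2$ bits each, a *control register* of $4B$ bits, and a sequence of $L$ *instructions*. An instruction names one data register and lists the allowed transitions for the pair formed by this register and the control register. A *run* is a sequence of $L+1$ contents of all registers, starting with all zeros, in which the $s$-th step is allowed by the $s$-th instruction and leaves the other data registers unchanged. We write $\#(R)$ for the number of runs of a program $R$. An instruction *chooses* by allowing several transitions, and it *requires* a condition by allowing none if the condition fails.

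**Lemma 3** *Let $P$ be a branching program with $m\ge 2$ nodes and $n=k+g+h$ variables, where $k\ge1$, $0\le g\le k$, and $h\ge0$. Put*
$$\lambda=\lceil\log(nm+1)\rceil,\qquad \Lambda=n(m+1)+1,\qquad p=\Lambda2^g,$$
*and let $b\ge\lambda$ be an integer. There is a register program $R$ with $q\le\min(k,\,k/b+2)$ data registers of $B=b+\lambda$ bits and with $L=\mathcal O(nm(2^g+2^h))$ instructions such that*
$$\#(P)=\left\lfloor\frac{\#(R)\bmod 2^p}{2^{p-\Lambda}}\right\rfloor .$$
*It can be constructed in time $L\,2^{\mathcal O(B)}$.*

*Proof.* Split the variables of $P$ into groups $u$, $v$, and $w$ of sizes $k$, $g$, and $h$. Cut $u$ into nonempty blocks $u_1,\dots,u_q$ of lengths $b_1,\dots,b_q\le b$ such that $b_1+\dots+b_{q_0}=g$ for some $q_0$. This is possible with $q\le k/b+2$. Cut $v$ into blocks $v_1,\dots,v_{q_0}$ of lengths $b_1,\dots,b_{q_0}$, and put $v_j=0$ for $j>q_0$.

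We read blocks as integers. Thus $u_j$ ranges over $U_j=\{0,\dots,2^{b_j}-1\}$, and $v_j$ ranges over $D_j$, where $D_j=U_j$ for $j\le q_0$ and $D_j=\{0\}$ otherwise. For $a\in U_1\times\dots\times U_q$, let $\langle a\rangle$ be the $g$-bit number obtained by concatenating $a_1,\dots,a_{q_0}$.

The control register holds a *mode* (waiting, active, or done), a *coin* bit, a bit $y$, a node $z$ of $P$, and an integer $E$ with $0\le E<2^{2b+\lambda}$. This takes at most $2B+4\le4B$ bits. The initial content encodes the mode waiting, the start node, and $E=0$. Transitions that would take a value out of its range are not allowed. The program has three phases.

*Phase 1.* For $j=1,\dots,q$, choose $a_j\in U_j$. Then, for $\ell=0,\dots,g-1$, execute $\Lambda2^\ell$ copies of the following instruction: if bit $\ell$ of $\langle a\rangle$ is 1, choose the coin freely; otherwise set it to 0.

*Phase 2.* This phase has one *segment* for each of the $2^h$ values of $w$. The first instruction of a segment may change the mode from waiting to active. The last one changes active to done. After all segments we require the mode done, so exactly one segment of each run is active. The inner instructions of a segment change nothing unless the mode is active, in which case they act as follows.

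1. For $i=0,\dots,m-1$, perform the following *round*.
   - For $j=1,\dots,q$, execute one instruction that does all of the following. Choose $d\in D_j$ and require $a_j-id\in U_j$. If $z$ is labeled with a variable of $u_j$ or of $v_j$, set $y$ to the corresponding bit of $a_j-id$ or of $d$, respectively. Then add $d$ to $a_j$ and $d^2$ to $E$.
   - If $z$ is not a sink, replace it by a successor. If its variable belongs to $w$, use the value fixed for this segment; otherwise use $y$.
2. For $j=1,\dots,q$, choose $d\in D_j$, subtract $md$ from $a_j$ and $md^2$ from $E$, and require that the new value of $a_j$ lies in $U_j$.
3. Require that $E=0$ and that $z$ is the accepting sink.

*Phase 3.* Repeat the coin instructions of Phase 1, now choosing the coin freely if the bit is 0 and setting it to 0 otherwise.

Each instruction involves at most one data register. The bounds on $L$ and on the construction time follow, since $nm<2^B$.

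The *skeleton* of a run consists of its choices other than the coins. These are the vector $u$ chosen in Phase 1, the active segment $w$, the values $d_{ij}$ ($0\le i<m$) chosen in Step 1, and the values $d_{mj}$ chosen in Step 2. Distinct choices give distinct runs, and the coins affect nothing else. There are at most $2^{k+h+g(m+1)}<2^\Lambda$ skeletons. If a skeleton leaves the data registers with contents $u'$, then it belongs to exactly
$$2^{\Lambda\langle u\rangle}\cdot2^{\Lambda(2^g-1-\langle u'\rangle)}$$
runs. When we add these numbers in base $2^\Lambda$, no carry occurs. Hence the digit of $\#(R)$ in position $2^g-1$, which is the right-hand side in the lemma, counts the skeletons with $\langle u\rangle=\langle u'\rangle$. Registers with $j>q_0$ do not change after Phase 1, so these are the skeletons with $u'=u$. We call them *closed*.

It remains to show that there are exactly $\#(P)$ closed skeletons. In a closed skeleton we have $\sum_{i<m}d_{ij}=m\,d_{mj}$ for every $j$. Therefore
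$$\sum_{j=1}^q\sum_{i<m}(d_{ij}-d_{mj})^2=\sum_{j=1}^q\Big(\sum_{i<m}d_{ij}^2-m\,d_{mj}^2\Big).$$
The right-hand side is the final value of $E$, which is 0. So, with $v_j=d_{mj}$, we have $d_{ij}=v_j$ for all $i$ and $j$. At the start of round $i$, register $a_j$ thus holds $u_j+iv_j$, and the two numbers $a_j-id$ and $d$ inspected in this round are $u_j$ and $v_j$. Each round therefore performs one step of $P$ on the same assignment $(u,v,w)$. By Step 3, $P$ accepts this assignment, and the assignment determines the skeleton.

Conversely, let $P$ accept $(u,v,w)$, and choose $u$, the segment $w$, and $d_{ij}=v_j$ throughout. All values stay in range, because $0\le u_j+iv_j<(m+1)2^b\le2^B$ and $0\le E<qm\,2^{2b}$. The program $P$ reaches its accepting sink within $m$ rounds, and Step 2 restores $u$ and $E=0$. So these choices form a closed skeleton. □

Next we translate register programs into formulas. To keep the dual graph narrow as well, we copy a word with only about one clause per bit, using the code of Berger [6].

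**Lemma 4** *From a register program $R$ with parameters $q$, $B$, and $L$ we can construct a 3CNF formula $F$ with $L\,2^{\mathcal O(B)}$ clauses and $\#(F)=\#(R)$, together with path-decompositions of its primal, dual, and incidence graphs of width at most*
$$q\,\big(B+\lceil\log(B+1)\rceil\big)+\mathcal O(B).$$
*The construction takes time $L\,2^{\mathcal O(B)}(q+\log L)^{\mathcal O(1)}$.*

*Proof.* For each instruction introduce two *words*, which stand for the new contents of its data register and of the control register. An instruction constrains at most four words: its own two, and those holding the previous contents (initial contents are constants). The runs correspond bijectively to the assignments of the words that avoid all forbidden tuples.

For each instruction in turn, list one *test* for each forbidden tuple, stating that its words differ from this tuple, and one test that is always true. All these tests are said to involve all words of the instruction. There are $L\,2^{\mathcal O(B)}$ tests.

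Give each test private copies of its words. Attach a circuit with $\mathcal O(B)$ gates of fan-in at most two that evaluates the test and computes, for each copy, its number of zeros in binary. We call the latter bits *check bits*. Describe each gate by a new variable and clauses of size at most three, and assert each nontrivial test by a unit clause. The gate variables are determined by the copies.

For each word, *link* every two consecutive copies: for each bit or check bit $x$ of the earlier copy and its counterpart $x'$ in the later one, add the clause $\{\neg x,x'\}$. Equal copies satisfy these clauses. Conversely, suppose that the clauses are satisfied. Then every 1 of the earlier copy is a 1 of the later copy. By the check bits, the later copy has at least as many zeros as the earlier one. So the copies are equal, and $\#(F)=\#(R)$.

Number the tests in order. A link between tests $s_1<s_2$ *spans* the tests $s$ with $s_1\le s\le s_2$. Fix a test $s$. Each of its at most four words has at most two links that span $s$. Any other link that spans $s$ belongs to the current word of another data register, and there is at most one such link per register. Hence at most $q(B+\lceil\log(B+1)\rceil)+\mathcal O(B)$ link clauses span $s$.

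For the dual graph, let bag $s$ contain the clauses of test $s$ and the link clauses that span $s$. All clauses containing a variable of test $s$ are then in bag $s$. For the primal graph, let bag $s$ contain the variables of test $s$ and the earlier variable of each link clause that spans $s$. A link clause is then covered by the bag of its later test. In both cases each vertex occupies an interval of bags. The decomposition of the incidence graph is obtained as in Section 2.2. □

The next lemma is a version of the reduction of Bannach, Demaine, Gomez, and Hecher [4], who express model counts as differences of two counts for clauses of size two. We include a proof of the form that we need.

**Lemma 5** *Let $F$ be a 3CNF formula with $S\ge2$ clauses, given with a nice path-decomposition of its primal graph of width $k$. In time $S\,(k+\log S)^{\mathcal O(1)}$ we can construct monotone 2CNF formulas $F_0,F_1$ with $\mathcal O(S)$ clauses, and path-decompositions of their primal graphs of width at most $k+32$, such that $\#(F)=\#(F_0)-\#(F_1)$.*

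*Proof.* Duplicate bags so that each clause has its own bag containing its variables, and number the clauses $C_1,\dots,C_S$ in the order of these bags. Identify an assignment with its set $I$ of true variables. Let $y_x=0$ if $x\in I$ and $y_x=1$ otherwise. The truth value of $C_i$ is
$$1-\prod_{x\in C_i}y_x\prod_{\neg x\in C_i}(1-y_x)=\sum_{A\subseteq var(C_i)}c_{i,A}\prod_{x\in A}y_x,\qquad c_{i,A}\in\{-1,0,1\}.$$

Form a graph on $var(F)$ and disjoint cliques $Q_1,\dots,Q_S$. The clique $Q_i$ consists of the triples $(A,s,s')$ with $s,s'\in\{0,1\}$ and $(-1)^{s+s'}=c_{i,A}$. Such a triple is also adjacent to the variables in $A$, and to every triple of $Q_{i+1}$ whose first bit differs from $s'$. For $e\in\{0,1\}$, obtain $H_e$ by deleting the triples of $Q_1$ with $s=1$ and the triples of $Q_S$ with $s'\ne e$. Let $F_e$ have the edges of $H_e$ as its clauses.

Since $S\ge2$, every nonzero coefficient $c_{i,A}$ keeps a triple. The truth value of a clause depends on each of its variables, so $H_e$ has no isolated vertex. Hence $\#(F_e)$ is the number of vertex covers of $H_e$, and thus the number of its independent sets.

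Consider first the independent sets of $H_e$ that miss some clique. Complement both bits of every chosen triple after the last missed clique. This is a bijection between the sets of this kind in $H_0$ and in $H_1$, so they cancel in the difference.

An independent set of $H_e$ that meets every clique is described by a set $I\subseteq var(F)$ and sets $A_1,\dots,A_S$ disjoint from $I$ with $\prod_ic_{i,A_i}=(-1)^e$; the bits are then determined. Therefore
$$\#(F_0)-\#(F_1)=\sum_I\ \prod_{i=1}^S\ \sum_{A\subseteq var(C_i)\setminus I}c_{i,A}=\#(F).$$

Finally, add $Q_i$ to all bags from that of $C_i$ to that of $C_{i+1}$, and $Q_S$ to the bag of $C_S$. Each bag receives at most two cliques, of at most 16 vertices each. □

**Theorem 2** *Let $\nu$ and $\mu$ be rational numbers with $0<\mu\le\min(\nu,1)$, and let $\varepsilon>0$. Unless Hypothesis 1 fails, no algorithm computes $\#(F)\bmod2^p$ in time*
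$$\mathcal O\big(2^{(1+\nu+\mu-\varepsilon)K}\big)$$
*when given an integer $K$, a $(K,2^{\nu K})$-instance with formula $F$, and an integer $p\le2^{\mu K}$. This remains true if the decomposition is a path-decomposition and either of the following restrictions is imposed:*

(a) *$F$ is a 3CNF formula, and nice path-decompositions of its primal and dual graphs within the same bounds are also given.*

(b) *$F$ is a monotone 2CNF formula, and a nice path-decomposition of its primal graph within the same bounds is also given.*

*Proof.* Suppose that such an algorithm exists. We may assume $\varepsilon<1$. Put $\rho=1+\nu+\mu$ and $\delta=\varepsilon/\rho$, and fix an integer $C\ge1$ with $(2+\log(C+2))/C\le\delta$.

Let $P$ be a branching program with $n$ variables and $m$ nodes. Put
$$g=\lfloor\mu n/\rho\rfloor,\qquad h=\lfloor\nu n/\rho\rfloor,\qquad k=n-g-h.$$
Then $n/\rho\le k\le n/\rho+2$, and hence $g\le\mu k\le k$ and $g\le h\le\nu k$. Apply Lemma 3 with $b=C\lambda$, and then Lemma 4. In case (b), also apply Lemma 5.

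We have $B=(C+1)\lambda$, so $2^{\mathcal O(B)}=(nm)^{\mathcal O(1)}$. Moreover,
$$\lceil\log(B+1)\rceil\le\log(C+2)+\log\lambda+1\le\lambda\,(\log(C+2)+1),$$
which gives $B+\lceil\log(B+1)\rceil\le(1+\delta)b$. Since $q\le k/b+2$, all constructed decompositions have width at most $(1+\delta)k+\mathcal O(\log(nm))$. Once made nice, they have at most $2^{\nu k}(nm)^{\mathcal O(1)}$ nodes. Also $p=\Lambda2^g\le2^{\mu k}(nm)^{\mathcal O(1)}$. For a sufficiently large constant $c$, the formulas are therefore admissible inputs with
$$K=\lceil(1+\delta)k+c\log(nm)\rceil .$$

One call of the algorithm in case (a), or two calls in case (b), yield $\#(R)\bmod2^p$, from which Lemma 3 gives $\#(P)$. The calls take time
$$2^{(\rho-\varepsilon)(1+\delta)n/\rho}(nm)^{\mathcal O(1)}=2^{(1-\delta^2)n}(nm)^{\mathcal O(1)},$$
and all other steps take time $2^{\nu n/\rho}(nm)^{\mathcal O(1)}$. Since $\nu<\rho$, Hypothesis 1 fails. □

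**Corollary 1** *Assume Hypothesis 1, and let $\alpha,\beta\ge0$. If #SAT can be solved on $(k,N)$-instances in time $\mathcal O(2^{\alpha k}N^\beta)$, even under restriction (a) or (b) of Theorem 2, then*
$$\alpha\ge1,\qquad\beta\ge1,\qquad\alpha+\beta\ge3 .$$
*In particular, for no $\varepsilon>0$ can it be solved in time $\tilde{\mathcal O}(2^kN^{2-\varepsilon})$ or $(4-\varepsilon)^kN^{1+o(1)}$. Conversely, if $\omega=2$, then every pair $(\alpha,\beta)$ that satisfies the three inequalities strictly is achievable.*

*Proof.* The exact count gives its lowest $p$ bits. So Theorem 2 with $\mu=\min(\nu,1)$ yields $\alpha+\beta\nu\ge1+\nu+\min(\nu,1)$ for all rational $\nu>0$. The three inequalities follow from $\nu\to0$, $\nu\to\infty$, and $\nu=1$, respectively. Each of the two running times named in the statement would give a pair with $\alpha+\beta<3$.

For the converse, a minimum is at most any weighted geometric mean. Hence Theorem 1(b) gives time $\tilde{\mathcal O}(2^{(1+\theta(\omega-1)+\varepsilon)k}N^{2-\theta})$ for all $\theta\in[0,1]$ and $\varepsilon>0$. If the three inequalities are strict, there is a $\theta\in[0,1]$ with $1+\theta<\alpha$ and $2-\theta<\beta$. For $\omega=2$ and small $\varepsilon$, this running time is $\mathcal O(2^{\alpha k}N^\beta)$. □
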